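# Limits of equilibrium existence for distributionally robust chance-constrained games with multi-affine payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract** Singh, Jouini and Lisser proved that a finite distributionally robust chance-constrained game has a Nash equilibrium when the uncertainty sets describe the means and covariance matrices of the payoff vectors. We ask what remains true when this information concerns $d$ random factors, and each payoff is affine in each factor separately. Their setting is $d=1$. As in their work, no support or independence constraint is imposed. Existence extends to $d=2$. For every $d\ge3$ we give a $2\times2$ game which has no equilibrium at any confidence levels in $(0,1)$. We then study the number by which the risk levels must be multiplied to restore existence, in the worst case over games and confidence levels. For $d\ge3$ uncorrelated factors and at most $m$ actions per player, it lies between $m^{1-2/d}$ and $21m^{1-2/d}$, and it is asymptotic to $m^{1-2/d}$ as $m\to\infty$ with $d$ fixed. If arbitrary correlations are allowed, it is exactly $m$. As an application, suppose that the players also misestimate their opponents' strategies by errors of known mean and covariance. Then an equilibrium always exists for two players, and it can fail to exist for three or more.

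**Keywords** Distributionally robust chance-constrained games · Nash equilibrium · Worst-case value-at-risk · Multi-affine polynomials · S-lemma.

## 1 Introduction

The theorems of von Neumann [12] and Nash [11] guarantee a mixed strategy equilibrium in finite games with deterministic payoffs. When payoffs are random, a player may judge a strategy profile by the largest amount that he receives with a prescribed probability. This leads to chance-constrained games. Singh, Jouini and Lisser studied the existence of equilibria in these games, first for elliptical distributions [17] and then for partially known distributions [18]. In [18] the mean and the covariance matrix of each payoff vector are known, or lie in polytopes, or the mean is known and the covariance matrix is bounded above. In all three cases a formula of El Ghaoui et al. [3] makes each player's payoff concave in his own strategy, so an equilibrium exists.

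Moment information often concerns the factors which produce the payoffs. The revenue of a wind farm, for instance, may be the product of an output, a price and an exchange rate. Products also arise when a player is unsure about both his payoffs and his opponents' strategies. Such games were studied with deterministic uncertainty sets in [6, 13], and [18] mentions them as a related model. With $n$ players, the payoff is then a multi-affine function of $n$ uncertain vectors. The first two moments of the factors need not bound those of the payoffs, so the results of [18] do not apply.

In this paper we determine how far these results extend. We place the uncertainty sets of [18] on $d$ factors and let the payoffs be multi-affine in the factors. An equilibrium always exists for $d\le2$ (Theorem 1). For every $d\ge3$, a single game with uncorrelated factors has no equilibrium at any confidence levels in $(0,1)$ (Theorem 2).

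To measure this failure, we look for a profile at which each player receives, with risk $\lambda\varepsilon$, as much as any deviation gives him with risk $\varepsilon$. With $m$ actions, a union bound shows that $\lambda=m$ suffices. For $d\ge3$ uncorrelated factors we prove the lower bound $m^{1-2/d}$, and an upper bound which matches it asymptotically, including the leading constant (Theorems 2 and 3). The upper bound rests on a version of the S-lemma for multi-affine polynomials of any degree (Lemma 5). For $d\ge3$ correlated factors the union bound is optimal (Theorem 4). With misestimated strategies, the threshold falls between two and three players (Theorem 5).

The closest earlier result is due to Zymler et al. [20]. They showed that, under known mean and covariance, a worst-case chance-constraint which is quadratic or concave in the random vector is equivalent to a worst-case conditional value-at-risk constraint. The convexity used in Theorem 1 is theirs, and our contribution concerns $d\ge3$. Rujeerapaiboon et al. [16] obtained sharp Chebyshev bounds for a single product of nonnegative variables. Lasserre and Weisser [10] approximated robust polynomial chance-constraints by semidefinite programs. Existence results for games with coherent risk measures, such as those in [5], rely on concavity.

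Two ideas behind our examples are known. Players who dislike randomization may have no equilibrium [2, 4], and diversification can increase the value-at-risk of losses with infinite mean [1, 7]. The exponent $2/d$ also occurs in the theory of dominated multilinear forms [14]. We are not aware of an earlier determination of the multiplier $\lambda$ for $d\ge3$.

Section 2 describes the model, Section 3 contains the results and their proofs, and Section 4 concludes.

## 2 The model

Let $I=\{1,\dots,n\}$ be the set of players. Player $i$ has a finite action set $A_i$ and a set $X_i$ of mixed strategies. Put $A=\prod_iA_i$ and $X=\prod_iX_i$. For $\tau\in X$ and $a\in A$, let $\eta^\tau(a)=\prod_i\tau_i(a_i)$.

The payoffs of player $i$ depend on a random vector
$$\xi=(\xi^1,\dots,\xi^d)\in\mathbb R^{N_1}\times\dots\times\mathbb R^{N_d}=\mathbb R^N,$$
which may differ from one player to another. We call the blocks $\xi^j$ *factors*. A function of $\xi$ is *multi-affine* if it is affine in each factor when the other factors are fixed. The payoff $r_i(a;\xi)$ of player $i$ at each $a\in A$ is assumed to be multi-affine in $\xi$. We write
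$$r_i(\tau;\xi)=\sum_{a\in A}\eta^\tau(a)\,r_i(a;\xi).$$

Let $\mathcal D(\mu,\Sigma)$ be the set of all distributions on $\mathbb R^N$ with mean $\mu$ and covariance matrix $\Sigma\succeq0$. The uncertainty set of player $i$ is
$$\mathcal D_i=\bigcup_{(\mu,\Sigma)\in\mathcal U_i}\mathcal D(\mu,\Sigma),$$
where $\mathcal U_i$ is nonempty and compact. A singleton gives the known moments of [18], and a product of polytopes gives its polytopic uncertainty. By Lemma 1(c) below, a known mean together with an upper bound on the covariance matrix gives the same payoffs as a singleton.

The factors are called *uncorrelated* if every $\Sigma$ occurring in every $\mathcal U_i$ is block diagonal, with one block per factor. This does not require the factors to be independent.

Let $\alpha_i\in(0,1)$ be the confidence level of player $i$, and call $\varepsilon_i=1-\alpha_i$ his *risk level*. Following [18], his payoff is
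$$u_i^{\alpha_i}(\tau)=\sup\Big\{v\ \Big|\ \inf_{F\in\mathcal D_i}P_F\big(r_i(\tau;\xi)\ge v\big)\ge\alpha_i\Big\}.\tag{1}$$
We call this a *$d$-factor game*. The games of [18] are obtained by taking $d=1$ and letting $\xi$ be the payoff vector.

**Definition 1 ($\lambda$-equilibrium)** Let $\alpha\in(0,1)^n$ and $\lambda\in[1,\infty)^n$. A profile $\tau^*\in X$ is a $\lambda$-equilibrium if, for all $i\in I$,
$$u_i^{1-\lambda_i\varepsilon_i}(\tau^*)\ge u_i^{1-\varepsilon_i}(\tau_i,\tau^*_{-i}),\qquad\forall\,\tau_i\in X_i.$$
For $\lambda=(1,\dots,1)$ it is a Nash equilibrium.

If $\lambda_i\varepsilon_i\ge1$, the left-hand side is $+\infty$ and there is no condition on player $i$. We relax the risk levels because an additive tolerance would depend on the scale of the payoffs.

Let $\Lambda(d,m)$ be the infimum of the numbers $\lambda\ge1$ with the following property: every $d$-factor game with uncorrelated factors and at most $m$ actions per player has a $(\lambda,\dots,\lambda)$-equilibrium for every $\alpha$. Define $\Lambda_{\rm cor}(d,m)$ in the same way, without requiring uncorrelated factors.

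## 3 Existence and nonexistence of Nash equilibrium

We first establish three lemmas which are common to all cases. For a polynomial $p$ and $\varepsilon\in(0,1)$, put
$$W_{\mu,\Sigma}(p)=\sup_{F\in\mathcal D(\mu,\Sigma)}P_F\big(p(\xi)<0\big),\qquad V^\varepsilon_{\mu,\Sigma}(p)=\sup\{v\mid W_{\mu,\Sigma}(p-v)\le\varepsilon\}.$$
We omit the subscripts when $(\mu,\Sigma)=(0,\mathrm{Id})$. The probability $P_F(p<v)$ is nondecreasing and left continuous in $v$. Hence $V^\varepsilon_{\mu,\Sigma}(p)\ge v$ if and only if $W_{\mu,\Sigma}(p-v)\le\varepsilon$, and
$$u_i^{1-\varepsilon}(\tau)=\inf_{(\mu,\Sigma)\in\mathcal U_i}V^\varepsilon_{\mu,\Sigma}\big(r_i(\tau;\cdot)\big).\tag{2}$$

By a *quadratic* we mean a polynomial of degree at most two. A quadratic $q$ has the same mean $\mathbb Eq$ under all distributions in $\mathcal D(0,\mathrm{Id})$. We call $q$ an *$\varepsilon$-certificate* for $p$ if
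$$q\ge0\ \text{ on }\mathbb R^N,\qquad\mathbb Eq\le\varepsilon,\qquad p\ge0\ \text{ on }\{q\le1\}.$$
A nonnegative quadratic is convex, so a certificate satisfies $q(0)\le\varepsilon<1$.

**Lemma 1** *Let $p$ be a polynomial and $\varepsilon\in(0,1)$.*

*(a) $W_{\mu,\Sigma}(p)=W(\tilde p)$, where $\tilde p(z)=p(\mu+\Sigma^{1/2}z)$.*

*(b) $W(p)\le\varepsilon$ if and only if $p$ has an $\varepsilon$-certificate.*

*(c) If $\xi$ has mean $\mu$ and covariance matrix $\preceq\Sigma$, then $P(p(\xi)<0)\le W_{\mu,\Sigma}(p)$.*

*Proof* (a) If $z$ has mean $0$ and covariance matrix $\mathrm{Id}$, then $\mu+\Sigma^{1/2}z$ has mean $\mu$ and covariance matrix $\Sigma$. Conversely, given $\xi$ with these moments, put $z=(\Sigma^{1/2})^+(\xi-\mu)+z'$. Here $^+$ denotes the pseudoinverse, and $z'$ is an independent standard normal vector in $\ker\Sigma$. Then $z$ has mean $0$ and covariance matrix $\mathrm{Id}$, and $\xi=\mu+\Sigma^{1/2}z$ almost surely.

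(b) Sufficiency is Markov's inequality. Necessity is the classical moment duality [8], which we recall. The supremum of $P_F(p<0)$ under given first and second moments is a bounded concave function of these moments. It has a supporting affine function at the interior point $(0,\mathrm{Id})$. Evaluating this affine function at the moments of Dirac measures gives a quadratic $q\ge\mathbb I_{\{p<0\}}$ with $\mathbb Eq=W(p)\le\varepsilon$. Thus $p\ge0$ on $\{q<1\}$. The closure of this set is $\{q\le1\}$, because $q$ is convex and $q(0)<1$.

(c) The vector $z$ constructed in (a) now has covariance matrix $\preceq\mathrm{Id}$. So the mean of $q(z)$ is at most $\mathbb Eq$ for every convex quadratic $q$. The claim follows from (a), (b) and Markov's inequality. □

**Lemma 2** *For $\varepsilon\in(0,1)$, the function $V^\varepsilon_{\mu,\Sigma}(p)$ is finite and jointly continuous in $\mu$, $\Sigma$ and the coefficients of a polynomial $p$ of bounded degree. In particular, $u_i^{\alpha_i}$ is continuous on $X$.*

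*Proof* By Lemma 1(a) it suffices to consider $V^\varepsilon(p)$. Let $q_0(z)=\varepsilon\|z\|_2^2/N$. Lemma 1(b) gives
$$\min_{\{q_0\le1\}}p\le V^\varepsilon(p)\le p(0).$$
If $p_k\to p$ and $V^\varepsilon(p_k)\ge v$ for all $k$, Fatou's lemma gives $W(p-v)\le\varepsilon$. This proves upper semicontinuity.

For lower semicontinuity, let $v=V^\varepsilon(p)$ and let $q$ be an $\varepsilon$-certificate for $p-v$. For $\delta\in(0,1)$, the set $K_\delta=\{(1-\delta)q+\delta q_0\le1\}$ is compact. By Lemma 1(b), $V^\varepsilon(p')\ge\min_{K_\delta}p'$ for every polynomial $p'$. Therefore
$$\liminf_{p'\to p}V^\varepsilon(p')\ge\min_{K_\delta}p.$$
Each point of $K_\delta$ lies either in $\{q\le1\}$, where $p\ge v$, or in the compact set $\{q_0\le1,\ q\le1/(1-\delta)\}$. As $\delta\downarrow0$, these compact sets decrease to a subset of $\{q\le1\}$. Hence $\liminf_{\delta\downarrow0}\min_{K_\delta}p\ge v$, as required.

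The last claim follows from (2) and the compactness of $\mathcal U_i$. □

**Lemma 3** *Consider a $d$-factor game with $|A_i|\le m_i$, and fix $\alpha$ and $\lambda$. Suppose that, for all $i\in I$, all $(\mu,\Sigma)\in\mathcal U_i$ and all multi-affine $p_1,\dots,p_{m_i}$,*
$$\max_kW_{\mu,\Sigma}(p_k)\le\varepsilon_i\quad\Longrightarrow\quad W_{\mu,\Sigma}\Big(\sum_kp_k\Big)\le\lambda_i\varepsilon_i.\tag{3}$$
*Then the game has a $\lambda$-equilibrium. Condition (3) always holds with $\lambda_i=m_i$.*

*Proof* Let $BR_i(\tau_{-i})$ be the set of maximizers of $u_i^{\alpha_i}(\cdot,\tau_{-i})$. By Lemma 2, this correspondence has nonempty values and a closed graph. By Carathéodory's theorem, every point of the convex hull $\mathrm{Co}\,BR_i(\tau_{-i})$ is a convex combination of $m_i$ best responses. Hence $\mathrm{Co}\,BR_i$ also has a closed graph. Kakutani's theorem [9] gives a profile $\tau^*$ with $\tau_i^*\in\mathrm{Co}\,BR_i(\tau^*_{-i})$ for all $i$.

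Write $\tau_i^*=\sum_{k=1}^{m_i}x_k\tau_i^k$ as such a combination, and let $v_i$ be the best response payoff. Apply (3) to
$$p_k=x_k\big(r_i(\tau_i^k,\tau^*_{-i};\cdot)-v_i\big).$$
The sum of these functions is $r_i(\tau^*;\cdot)-v_i$, so $u_i^{1-\lambda_i\varepsilon_i}(\tau^*)\ge v_i$.

The last claim is the union bound, since a negative sum has a negative term. □

### 3.1 Payoffs with at most two factors

Here the payoffs are quadratics, and we can use the convexity found in [20]. We derive it from the S-lemma [15], which states the following. If $g$ and $h$ are quadratics, $h$ takes a negative value, and $g\ge0$ on $\{h\le0\}$, then $g+\gamma h\ge0$ everywhere for some $\gamma\ge0$.

**Theorem 1** *Every $d$-factor game with $d\le2$ has a mixed strategy Nash equilibrium for all $\alpha\in(0,1)^n$.*

*Proof* We verify (3) with $\lambda_i=1$. By Lemma 1(a) we may assume that $(\mu,\Sigma)=(0,\mathrm{Id})$ and that the $p_k$ are quadratics. Let $q_k$ be an $\varepsilon_i$-certificate for $p_k$. Since $q_k(0)<1$, the S-lemma gives $\gamma_k\ge0$ with $p_k\ge\gamma_k(1-q_k)$. If all $\gamma_k$ vanish, then $\sum_kp_k\ge0$ everywhere. Otherwise $\sum_k\gamma_kq_k/\sum_k\gamma_k$ is an $\varepsilon_i$-certificate for $\sum_kp_k$. □

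### 3.2 Payoffs with three or more factors: the lower bound

Fix $d\ge3$, $m\ge2$ and $L>0$. Let each factor lie in $\mathbb R^m$, and put $f_k(\xi)=\xi^1_k\xi^2_k\cdots\xi^d_k$. The game $\Gamma(d,m,L)$ has two players, action sets $\{1,\dots,m\}$, uncertainty sets $\mathcal D(0,\mathrm{Id})$, and payoffs
$$r_1(k,l;\xi)=L\,\mathbb I_{\{k=l\}}-f_k(\xi),\qquad r_2(k,l;\xi)=-\mathbb I_{\{k=l\}}.$$
Its factors are uncorrelated. The payoff (1) of player 1 has a closed form, in which the Euclidean norm of [18] is replaced by the quasi-norm
$$\|x\|_{2/d}=\Big(\sum_kx_k^{2/d}\Big)^{d/2}.$$

Both this computation and the upper bound of Section 3.3 use the set
$$\Omega_k=\{\omega\in\{-1,1\}^k\mid\omega_1\cdots\omega_k=1\}.$$
If $\omega$ is uniform on $\Omega_k$, then
$$\mathbb E\prod_{j\in J}\omega_j=0\qquad\text{for }\emptyset\ne J\subsetneq\{1,\dots,k\}.\tag{4}$$
To see this, change the signs of one coordinate in $J$ and one outside $J$. In particular, for $k\ge3$ the coordinates of $\omega$ are centered and uncorrelated.

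**Lemma 4** *For every probability vector $x\in\mathbb R^m$ and every $\varepsilon\in(0,1)$,*
$$V^\varepsilon\Big(-\sum_kx_kf_k\Big)=-\varepsilon^{-d/2}\|x\|_{2/d}.$$

*Proof* Put $s=\sum_kx_k^{2/d}$. The subadditivity of $t\mapsto t^{2/d}$ and the arithmetic-geometric mean inequality give
$$\Big|\sum_kx_kf_k(\xi)\Big|^{2/d}\le\sum_kx_k^{2/d}\cdot\frac1d\sum_j(\xi_k^j)^2.$$
The right-hand side has mean $s$. By Markov's inequality, $\sum_kx_kf_k$ exceeds $(s/\varepsilon)^{d/2}$ with probability at most $\varepsilon$. This proves the inequality "$\ge$".

For the converse, take $\beta\in(\varepsilon,1)$ and put $\pi_k=\beta x_k^{2/d}/s$. For each $k$ with $\pi_k>0$, with probability $\pi_k$ set
$$(\xi^1_k,\dots,\xi^d_k)=\pi_k^{-1/2}\,\omega,\qquad\omega\text{ uniform on }\Omega_d,$$
and set all other coordinates to zero. With the remaining probability set $\xi=0$. By (4), $\xi$ has mean zero and covariance matrix $\preceq\mathrm{Id}$. With probability $\beta>\varepsilon$ we have $\sum_kx_kf_k(\xi)=(s/\beta)^{d/2}$. Lemma 1(c) gives $V^\varepsilon(-\sum_kx_kf_k)\le-(s/\beta)^{d/2}$. Now let $\beta\downarrow\varepsilon$. □

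**Theorem 2** *Let $d\ge3$, $m\ge2$ and $L>0$.*

*(a) The game $\Gamma(d,m,L)$ has no mixed strategy Nash equilibrium for any $\alpha\in(0,1)^2$.*

*(b) It has no $\lambda$-equilibrium if $\lambda_1<m^{1-2/d}$, $\lambda_i\varepsilon_i<1$ for $i=1,2$, and $L>m\varepsilon_1^{-d/2}$.*

*Proof* Let $(x,y)$ be a $\lambda$-equilibrium with $\lambda_i\varepsilon_i<1$ for $i=1,2$. Put $\theta=m\min_kx_k\in[0,1]$. The payoff of player 2 is deterministic, so $y$ is an exact best response. Hence $x^\top y=\theta/m$. Player 1 can deviate to an action $k$ with $y_k\ge1/m$. By Lemma 4,
$$\frac{L\theta}m-(\lambda_1\varepsilon_1)^{-d/2}\|x\|_{2/d}\ge\frac Lm-\varepsilon_1^{-d/2},$$
that is,
$$\frac Lm(1-\theta)\le\varepsilon_1^{-d/2}\big(1-\lambda_1^{-d/2}\|x\|_{2/d}\big).\tag{5}$$

(a) Let $\lambda_1=1$. The left-hand side of (5) is nonnegative, and vanishes only if $x$ is uniform. The right-hand side is nonpositive, and vanishes only if $x$ is pure. So (5) is impossible.

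(b) We have $\|x\|_{2/d}\ge m^{d/2-1}\theta$. With $R=\lambda_1^{-d/2}m^{d/2-1}>1$, inequality (5) gives
$$\frac Lm(1-\theta)\le\varepsilon_1^{-d/2}(1-R\theta).\tag{6}$$
This is false at $\theta=0$ and at $\theta=1$. Both sides are affine in $\theta$, so it is false on all of $[0,1]$. □

**Remark 1** Part (b) does not need unbounded factors. Choose $\beta$ with $\lambda_1\varepsilon_1<\beta<\min\{1,m^{1-2/d}\varepsilon_1\}$. Let $F_\beta\in\mathcal D(0,\mathrm{Id})$ be the distribution in the proof of Lemma 4 with all $\pi_k=\beta/m$. Its coordinates are bounded by $\sqrt{m/\beta}$.

Part (b) remains true when $\mathcal D_1$ is any subset of $\mathcal D(0,\mathrm{Id})$ containing $F_\beta$. Indeed, shrinking $\mathcal D_1$ can only increase the payoff of a deviation. Under $F_\beta$ we have $\sum_kx_kf_k\ge\theta m^{d/2-1}\beta^{-d/2}$ with probability at least $\beta$. So (6) follows as before, now with $R=(\varepsilon_1/\beta)^{d/2}m^{d/2-1}>1$.

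### 3.3 Uncorrelated factors: a matching upper bound

We now show that, among games with uncorrelated factors, those of Section 3.2 are asymptotically the worst. The next lemma takes the place of the S-lemma. Its induction step adapts a two-root argument familiar from the quadratic case [19].

**Lemma 5** *Let $g:\mathbb R^k\to\mathbb R$ be affine in each coordinate, let $h$ be a quadratic, and suppose that $g\ge0$ on $\{h\le0\}$. Let $\omega$ be uniform on $\Omega_k$. If $\mathbb Eh(\omega)\le0$, then $\mathbb Eg(\omega)\ge0$.*

*Proof* We use induction on $k$. For $k=1$ the claim holds because $\Omega_1=\{1\}$.

Let $k\ge2$ and let $\omega'$ be uniform on $\Omega_{k-1}$. For $t\in\mathbb R$ and $z\in\mathbb R^{k-1}$, define
$$\phi_t(z)=(tz_1,z_2,\dots,z_{k-1},t),\qquad G(t)=\mathbb Eg(\phi_t(\omega')),\qquad H(t)=\mathbb Eh(\phi_t(\omega')).$$
For fixed $t$, the function $g\circ\phi_t$ is affine in each coordinate, and $h\circ\phi_t$ is a quadratic. The induction hypothesis gives
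$$H(t)\le0\quad\Longrightarrow\quad G(t)\ge0.\tag{7}$$

The function $H$ is a quadratic in $t$, because $\phi_t(z)$ is affine in $t$. The function $G$ is also a quadratic, because only two coordinates of $\phi_t(z)$ involve $t$. If $t$ is a uniform random sign independent of $\omega'$, then $\phi_t(\omega')$ is uniform on $\Omega_k$. It follows that
$$\mathbb Eg(\omega)=\mathbb EG(t),\qquad\mathbb Eh(\omega)=\mathbb EH(t)\tag{8}$$
for *every* random variable $t$ with mean zero and variance one. Write $H(t)=h_2(t^2-1)+h_1t+h_0$. By (8), $h_0=\mathbb Eh(\omega)\le0$.

Suppose that $h_2\ne0$. Then $h_2(t^2-1)+h_1t$ has two real roots whose product is $-1$. The centered distribution on these two roots has variance one, and $H=h_0\le0$ at both. So (7) and (8) give $\mathbb Eg(\omega)\ge0$.

Suppose that $h_2=0$. Then $H\le0$, and hence $G\ge0$, on a closed half-line with endpoint $0$. Thus $G(0)$ and the coefficient of $t^2$ in $G$ are both nonnegative. By (8), their sum is $\mathbb Eg(\omega)$. □

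Put $c_2=2$ and $c_l=1$ for $l\ne2$, and define
$$\Psi(\sigma)=\sum_{l=1}^dc_l\binom dl\Big(\frac ld\Big)^{l/2}\sigma^l.$$
For $d\ge3$ the leading coefficient of $\Psi$ is $1$. This is the source of the sharp constant in Theorem 3.

**Lemma 6** *Let $\varepsilon\in(0,1)$ and let $p$ be multi-affine with $W(p)\le\varepsilon$. Then $p(0)\ge0$. Moreover, there is a function $\sigma\ge0$ such that $\sigma^2$ is a quadratic, $\mathbb E\sigma^2\le\varepsilon/(1-\varepsilon)$, and*
$$p(\xi)\ge p(0)\big(1-\Psi(\sigma(\xi))\big),\qquad\forall\,\xi\in\mathbb R^N.$$

*Proof* Let $q$ be an $\varepsilon$-certificate for $p$. Since $q(0)<1$, we have $p(0)\ge0$. A nonnegative quadratic is a sum of squares of affine functions. So there are a vector $M_0$ and matrices $M_1,\dots,M_d$ such that
$$q(\xi)=\Big\|M_0+\sum_{j=1}^dM_j\xi^j\Big\|_2^2,\qquad\|M_0\|_2^2+\sum_{j=1}^d\operatorname{tr}(M_j^\top M_j)\le\varepsilon.$$
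Put $\beta=\|M_0\|_2<1$, $v_j=M_j\xi^j/(1-\beta)$ and $\sigma(\xi)^2=\sum_j\|v_j\|_2^2$. Then
$$\mathbb E\sigma^2\le\frac{\varepsilon-\beta^2}{(1-\beta)^2}\le\frac\varepsilon{1-\varepsilon},$$
where the second inequality is equivalent to $(\varepsilon-\beta)^2\ge0$.

Now fix $\xi$, and for $t\in\mathbb R^d$ write
$$g(t)=p(t_1\xi^1,\dots,t_d\xi^d)=\sum_{J\subseteq\{1,\dots,d\}}g_J\prod_{j\in J}t_j.$$
We have $g_\emptyset=p(0)$. By the triangle inequality and the certificate property, $g(t)\ge0$ whenever $\|\sum_jt_jv_j\|_2\le1$. We claim that, for $|J|=l\ge1$,
$$|g_J|\le c_l\,l^{l/2}\,p(0)\prod_{j\in J}\|v_j\|_2.\tag{9}$$

Take $\delta>0$. For $j\in J$ put
$$b_j=\pm\frac1{\sqrt{c_ll}\,(\|v_j\|_2+\delta)},$$
with arbitrary signs, and put $b_j=0$ for $j\notin J$. Consider the following two functions of $(t_j)_{j\in J}$:
$$g(b_1t_1,\dots,b_dt_d)\qquad\text{and}\qquad h(t)=\Big\|\sum_{j\in J}b_jt_jv_j\Big\|_2^2-1.$$
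For $\omega$ uniform on $\Omega_l$,
$$\mathbb Eh(\omega)\le c_l\sum_{j\in J}b_j^2\|v_j\|_2^2-1\le0.$$
The first inequality is immediate for $l=1$. It follows from $\|v+v'\|_2^2\le2\|v\|_2^2+2\|v'\|_2^2$ for $l=2$, and from (4) for $l\ge3$. Lemma 5 and (4) now give
$$p(0)+g_J\prod_{j\in J}b_j\ge0.$$
The product can have either sign. Letting $\delta\downarrow0$ and using $c_l^{l/2}=c_l$, we obtain (9).

Finally, the inequalities of Maclaurin and Cauchy–Schwarz give
$$\sum_{|J|=l}\prod_{j\in J}\|v_j\|_2\le\binom dl\Big(\frac1d\sum_j\|v_j\|_2\Big)^l\le\binom dl\,d^{-l/2}\sigma(\xi)^l.$$
Since $p(\xi)=\sum_Jg_J$, the lemma follows by summing (9) over all nonempty $J$. □

**Lemma 7** *Let $d\ge3$ and $T=m^{1/d}$, and suppose that $S=T-\sqrt{T/2}-2$ is positive. Let $\varepsilon\in(0,1)$, and let $p_1,\dots,p_m$ be multi-affine with $W(p_k)\le\varepsilon$. Then*
$$W\Big(\sum_kp_k\Big)\le\Big(1+\frac m{S^2}\Big)\varepsilon.$$

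*Proof* Let $\sigma_k$ be the function given by Lemma 6 for $p_k$. If all $p_k(0)$ vanish, then all $p_k$ are nonnegative and there is nothing to prove. Otherwise put $w_k=p_k(0)/\sum_{k'}p_{k'}(0)$. By Lemma 6,
$$\sum_kp_k(\xi)<0\quad\Longrightarrow\quad\sum_kw_k\Psi(\sigma_k(\xi))>1.\tag{10}$$
Define
$$\gamma_k=\frac{d-2+2mw_k}d,\qquad Y=\sum_k\gamma_k\sigma_k^2.$$
Since $\sum_k\gamma_k=m$, we have $\mathbb EY\le m\varepsilon/(1-\varepsilon)$. We show that $\sum_kp_k\ge0$ wherever $Y\le S^2$.

For $2\le l\le d$, the arithmetic-geometric mean inequality gives
$$\frac dl\,\gamma_k\ge\frac{l-2+2mw_k}l\ge(mw_k)^{2/l}.$$
Hence, at a point where $Y\le S^2$,
$$m\Big(\frac ld\Big)^{l/2}\sum_kw_k\sigma_k^l\le\sum_k(\gamma_k\sigma_k^2)^{l/2}\le S^l.\tag{11}$$
The linear term of $\Psi$ is $\sqrt d\,\sigma$. By Cauchy–Schwarz and (11) with $l=2$,
$$m\sqrt d\sum_kw_k\sigma_k\le dS\sqrt{m/2}.$$
Since $d\ge3$, we have $c_l\le2^{d-l}$ for all $l\le d$. Adding these bounds, we get
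$$m\sum_kw_k\Psi(\sigma_k)\le dS\sqrt{m/2}+(S+2)^d.\tag{12}$$

On the other hand, $T-(S+2)=\sqrt{T/2}$. Another use of the arithmetic-geometric mean inequality gives
$$\begin{aligned}m-(S+2)^d&=\sqrt{T/2}\,\sum_{j=0}^{d-1}T^j(S+2)^{d-1-j}\\&\ge d\sqrt{m/2}\,(S+2)^{(d-1)/2}\ \ge\ dS\sqrt{m/2}.\end{aligned}$$
So the right-hand side of (12) is at most $m$. By (10), $\sum_kp_k\ge0$ on $\{Y\le S^2\}$.

Write $W^*=W(\sum_kp_k)$. Markov's inequality gives $(1-\varepsilon)W^*\le m\varepsilon/S^2$. Adding $\varepsilon W^*\le\varepsilon$ completes the proof. □

With $T$ and $S$ as in Lemma 7, define
$$\bar\lambda(d,m)=\begin{cases}m&\text{if }T\le9/2,\\1+m/S^2&\text{if }T>9/2.\end{cases}$$
The ratio $S/T=1-1/\sqrt{2T}-2/T$ increases with $T$, equals $2/9$ at $T=9/2$, and tends to $1$. In particular, $S>0$ in the second case.

**Theorem 3** *Let $d\ge3$. Every $d$-factor game with uncorrelated factors and $|A_i|\le m_i$ has, for all $\alpha\in(0,1)^n$, a $\lambda$-equilibrium with $\lambda_i=\bar\lambda(d,m_i)$. Consequently,*
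$$m^{1-2/d}\le\Lambda(d,m)\le21\,m^{1-2/d}\quad\text{for all }m\ge2,\qquad\lim_{m\to\infty}\frac{\Lambda(d,m)}{m^{1-2/d}}=1.$$

*Proof* If $\Sigma$ is block diagonal, so is $\Sigma^{1/2}$. The substitution in Lemma 1(a) therefore preserves multi-affinity. Thus (3) holds with $\lambda_i=\bar\lambda(d,m_i)$, by the union bound or by Lemma 7. Lemma 3 gives the $\lambda$-equilibrium, and so $\Lambda(d,m)\le\bar\lambda(d,m)$.

Put $M=m^{1-2/d}=m/T^2$. If $T\le9/2$, then $\bar\lambda(d,m)=T^2M\le\frac{81}4M$. If $T>9/2$, then $M\ge T>9/2$ and
$$\bar\lambda(d,m)=1+(T/S)^2M\le1+\tfrac{81}4M\le21M.$$
The same expression shows that $\bar\lambda(d,m)/M\to1$ as $m\to\infty$. The bound $\Lambda(d,m)\ge M$ follows from Theorem 2(b) with $\varepsilon_1=\varepsilon_2=1/m$ and $L$ large. □

These bounds do not depend on the number of players or on the dimensions of the factors.

### 3.4 Correlated factors

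When the factors may be strongly correlated, the union bound cannot be improved, even with three factors.

**Theorem 4** *For all $d\ge3$ and $m\ge2$, we have $\Lambda_{\rm cor}(d,m)=m$. The lower bound already holds for two-player games with a known mean and a known positive definite covariance matrix.*

*Proof* The upper bound is contained in Lemma 3. For the lower bound it suffices to take $d=3$, since the payoffs may ignore any further factors. Fix $\lambda\in[1,m)$. Choose $\varepsilon>0$ with $m\varepsilon<1$ and $m/(1+\varepsilon)>\lambda$, and put $\kappa=\sqrt{(1-\varepsilon)/\varepsilon}$. Let the factors lie in $\mathbb R^m$, and define
$$p_k(\xi)=\xi_k^1\xi_k^2(\kappa-\xi_k^3),\qquad\Sigma_\delta=\begin{pmatrix}\mathrm{Id}&\mathrm{Id}&0\\\mathrm{Id}&(1+\delta)\mathrm{Id}&0\\0&0&\mathrm{Id}\end{pmatrix}.$$
The matrix $\Sigma_\delta$ is positive definite for $\delta>0$. We claim that, for some $\delta>0$,
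$$V^{\lambda\varepsilon}_{0,\Sigma_\delta}\Big(\frac1m\sum_kp_k\Big)<\min_kV^\varepsilon_{0,\Sigma_\delta}(p_k).\tag{13}$$
By Lemma 2 it is enough to prove (13) for $\delta=0$. Then $\xi^1=\xi^2$ almost surely. The one-sided Chebyshev inequality gives
$$P(p_k<0)\le P(\xi_k^3>\kappa)\le\frac1{1+\kappa^2}=\varepsilon.$$
So the right-hand side of (13) is nonnegative.

Put $\beta=\varepsilon/(1+\varepsilon)$. Take disjoint events $E_1,\dots,E_m$, each of probability $\beta$, and an independent uniform sign $\omega$. Set
$$\xi_k^1=\xi_k^2=\frac{\omega\,\mathbb I_{E_k}}{\sqrt\beta},\qquad\xi_k^3=\frac{\mathbb I_{E_k}-\beta}{\sqrt\beta}.$$
The covariance matrix of $\xi^1$ is $\mathrm{Id}$, that of $\xi^3$ is $\mathrm{Id}-\beta\mathbf 1\mathbf 1^\top$, and these two factors are uncorrelated. So $\xi$ has mean zero and covariance matrix $\preceq\Sigma_0$.

On $E_k$ we have $p_l=0$ for $l\ne k$. We also have $\xi_k^3>\kappa$ there, because $(1-\beta)^2/\beta=\kappa^2+\beta$. Thus $\sum_kp_k$ equals a negative constant with probability $m\beta>\lambda\varepsilon$. By Lemma 1(c), the left-hand side of (13) is negative. This proves the claim.

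Fix such a $\delta>0$, and let $v_0$ be the right-hand side of (13). In the game of Section 3.2, replace $-f_k$ by $p_k$ and $\mathcal D(0,\mathrm{Id})$ by $\mathcal D(0,\Sigma_\delta)$, and take $\varepsilon_1=\varepsilon_2=\varepsilon$. As in the proof of Theorem 2, a $(\lambda,\lambda)$-equilibrium $(x,y)$ must satisfy
$$L\Big(\frac1m-\min_kx_k\Big)\le V^{\lambda\varepsilon}_{0,\Sigma_\delta}\Big(\sum_kx_kp_k\Big)-v_0.$$
The right-hand side is continuous and bounded on the simplex, and it does not depend on $L$. By (13) it is negative on an open neighborhood of the uniform strategy, so the inequality fails there. Outside this neighborhood, $1/m-\min_kx_k$ has a positive lower bound. For large $L$ the inequality therefore fails everywhere. □

### 3.5 Games with misestimated strategies

We finally combine the random payoffs of [18] with errors in the opponents' strategies, the second kind of uncertainty treated in [6, 13]. Fix $\delta\in[0,1)$. Player $i$ has a random payoff vector $r_i\in\mathbb R^{|A|}$. He takes the strategy of each opponent $j$ to be
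$$\tilde\tau_j=(1-\delta)\tau_j+e_{ij},$$
where $e_{ij}$ is a random vector whose entries sum to $\delta$. The case $\delta=0$ describes additive estimation errors, and $\delta>0$ describes trembles. Player $i$ knows the mean and the covariance matrix of
$$\xi=\big(r_i,(e_{ij})_{j\ne i}\big),$$
and no sign constraint is imposed on the errors. He applies criterion (1) to the random payoff $r_i^\top\eta^{(\tau_i,\tilde\tau_{-i})}$.

This payoff is multi-affine in the $n$ blocks of $\xi$. It is also affine in each $\tau_j$, so it is the $\eta^\tau$-average of its values at pure profiles. The game is therefore an $n$-factor game.

**Theorem 5** *Fix $\delta\in[0,1)$, and consider $n$-player games with misestimated strategies.*

*(a) If $n=2$, a mixed strategy Nash equilibrium exists for all $\alpha\in(0,1)^2$.*

*(b) If $n\ge3$ and the factors are uncorrelated, a $\lambda$-equilibrium with $\lambda_i=\bar\lambda(n,|A_i|)$ exists for all $\alpha\in(0,1)^n$.*

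*(c) Let $n\ge3$, $m\ge2$ and $L>0$. There is a game with uncorrelated factors, $|A_1|=m$ and $|A_j|=3m$ for $j\ge2$, which has no Nash equilibrium for any $\alpha\in(0,1)^n$. It has no $\lambda$-equilibrium if $\lambda_1<m^{1-2/n}$, $\lambda_i\varepsilon_i<1$ for all $i$, and $L>m\varepsilon_1^{-n/2}$.*

*Proof* Parts (a) and (b) follow from Theorems 1 and 3.

For (c), player 1 chooses $k_1\in\{1,\dots,m\}$, and each player $j\ge2$ chooses a pair $(k_j,s_j)\in\{1,\dots,m\}\times\{-1,0,1\}$. For $i\ge2$, let each $e_{ij}$ be deterministic and equal to $\delta$ times the uniform strategy. These players have the deterministic payoffs
$$r_2(a)=-\mathbb I_{\{k_2=k_1\}}-|s_2|,\qquad r_i(a)=-|s_i|\quad(i\ge3).$$
For player 1, fix $\rho>0$. Let $z=(z^1,\dots,z^n)\in(\mathbb R^m)^n$ have mean zero and covariance matrix $\mathrm{Id}$, and put
$$r_1(a)=\frac L{1-\delta}\,\mathbb I_{\{k_2=k_1\}}-z^1_{k_1}\prod_{j=2}^n\frac{s_j\,\mathbb I_{\{k_j=k_1\}}}{2\rho},\qquad e_{1j}(k,s)=\frac\delta{3m}+\rho\,s\,z_k^j.$$
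The map $z\mapsto\xi$ is affine and injective, and it acts block by block. Hence the factors are uncorrelated, and the distributions of $\xi$ with the resulting mean and covariance matrix are exactly the images of those in $\mathcal D(0,\mathrm{Id})$.

Let $\tau$ be a $\lambda$-equilibrium with $\lambda_i\varepsilon_i<1$ for all $i$. The players $j\ge2$ face no randomness, so they play exact best responses. They therefore use only actions with $s_j=0$. Moreover, the vector $y$ with $y_k=\tau_2(k,0)$ is supported on the minimizers of $\tau_1(k)$.

For the strategies perceived by player 1, it follows that $\sum_ss\,\tilde\tau_j(k,s)=2\rho z_k^j$ for all $k$ and all $j\ge2$. His random payoff from any strategy $x$ is thus
$$L\,x^\top y-\sum_kx_k\,z_k^1\cdots z_k^n+\frac{L\delta}{(1-\delta)m}.$$
The last term is constant. So $(\tau_1,y)$ is a $(\lambda_1,\lambda_2)$-equilibrium of $\Gamma(n,m,L)$, and both claims follow from Theorem 2. □

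**Remark 2** For $\delta>0$, the nonexistence does not depend on perceived strategies leaving the simplex. Fix $\alpha$, $\lambda$ and $L$ as in the second claim of (c), where $\lambda=(1,\dots,1)$ is allowed. Take $\beta$ as in Remark 1, and choose $\rho$ so small that $\rho\sqrt{m/\beta}\le\delta/(3m)$. Then all $e_{1j}$ are nonnegative under $F_\beta$. By Remark 1, there is still no $\lambda$-equilibrium when the constraints $e_{1j}\ge0$ are added to the uncertainty set. We do not claim parts (a) and (b) under such constraints.

## 4 Conclusions

The existence theorems of [18] extend from one random factor to two, and they fail for three. For $d\ge3$ uncorrelated factors and $m$ actions, the risk multiplier that restores existence in the worst case is $(1+o(1))\,m^{1-2/d}$ as $m\to\infty$. It is within a factor $21$ of $m^{1-2/d}$ for all $d\ge3$ and $m\ge2$. With arbitrary correlations it equals $m$. When the opponents' strategies are also uncertain, the number of players takes the role of $d$. We leave open the exact value of $\Lambda(d,m)$ for finite $m$, and the corresponding question for factors that are known to be independent.

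## References

1. Chen, Y., Embrechts, P., Wang, R.: An unexpected stochastic dominance: Pareto distributions, dependence, and diversification. arXiv:2208.08471
2. Crawford, V.P.: Equilibrium without independence. J. Econ. Theory 50, 127–154 (1990)
3. El Ghaoui, L., Oks, M., Oustry, F.: Worst-case value-at-risk and robust portfolio optimization: a conic programming approach. Oper. Res. 51, 543–556 (2003)
4. Fiat, A., Papadimitriou, C.: When the players are not expectation maximizers. In: Algorithmic Game Theory (SAGT 2010), pp. 1–14. Springer (2010)
5. Gangwani, B., Sinha, A.: Data-driven games with coherent risk measures. arXiv:2605.19302 (2026)
6. Hayashi, S., Yamashita, N., Fukushima, M.: Robust Nash equilibria and second-order cone complementarity problems. J. Nonlinear Convex Anal. 6, 283–296 (2005)
7. Ibragimov, R.: Portfolio diversification and value at risk under thick-tailedness. Quant. Finance 9, 565–580 (2009)
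8. Isii, K.: On sharpness of Tchebycheff-type inequalities. Ann. Inst. Stat. Math. 14, 185–197 (1962)
9. Kakutani, S.: A generalization of Brouwer's fixed point theorem. Duke Math. J. 8, 457–459 (1941)
10. Lasserre, J.B., Weisser, T.: Distributionally robust polynomial chance-constraints under mixture ambiguity sets. Math. Program. 185, 409–453 (2021)
11. Nash, J.F.: Equilibrium points in n-person games. Proc. Natl. Acad. Sci. USA 36, 48–49 (1950)
12. von Neumann, J.: Zur Theorie der Gesellschaftsspiele. Math. Ann. 100, 295–320 (1928)
13. Nishimura, R., Hayashi, S., Fukushima, M.: Robust Nash equilibria in N-person non-cooperative games: uniqueness and reformulation. Pac. J. Optim. 5, 237–259 (2009)
14. Pietsch, A.: Ideals of multilinear functionals. In: Proceedings of the Second International Conference on Operator Algebras, Ideals and Their Applications in Theoretical Physics, pp. 185–199. Teubner, Leipzig (1983)
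15. Pólik, I., Terlaky, T.: A survey of the S-lemma. SIAM Rev. 49, 371–418 (2007)
16. Rujeerapaiboon, N., Kuhn, D., Wiesemann, W.: Chebyshev inequalities for products of random variables. Math. Oper. Res. 43, 887–918 (2018)
17. Singh, V.V., Jouini, O., Lisser, A.: Existence of Nash equilibrium for chance-constrained games. Oper. Res. Lett. 44, 640–644 (2016)
18. Singh, V.V., Jouini, O., Lisser, A.: Existence of Nash equilibrium for distributionally robust chance-constrained games. Preprint. See also: Distributionally robust chance-constrained games: existence and characterization of Nash equilibrium. Optim. Lett. 11, 1385–1405 (2017)
19. Sturm, J.F., Zhang, S.: On cones of nonnegative quadratic functions. Math. Oper. Res. 28, 246–267 (2003)
20. Zymler, S., Kuhn, D., Rustem, B.: Distributionally robust joint chance constraints with second-order moment information. Math. Program. 137, 167–198 (2013)
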